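# Masked and Uniform Diffusion are Separated by the Output Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked diffusion models usually reach lower perplexity than uniform ones on large vocabularies, although the two have the same minimax risk over sparse distributions. We prove that they differ in approximation error. The result needs no complexity assumption and covers networks of any depth, size and precision, provided that they predict one of $K$ tokens through softmax layers of bounded total dimension. For $6\le r\le w\le K^{1-\varepsilon}$ and long enough sequences, the worst-case gap in log-perplexity between the best uniform model of dimension $w$ and the best masked model of dimension $r$ is of order $\log K/\log(2w/r)$. At equal dimension, the perplexity ratio can therefore be polynomial in $K$. The lower bound comes from an explicit distribution, and the upper bound holds for every distribution. We also separate the minimax score risks on a class of sparse distributions, and extend both bounds to all mixtures of the two corruptions.

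## 1 Introduction

A discrete diffusion model is trained to undo a token-wise corruption of the data (Austin et al., 2021; Lou et al., 2024). Masked corruption overwrites tokens with a special symbol, and uniform corruption overwrites them with random tokens. Masking gives better perplexity on text, whereas uniform noise is competitive on small vocabularies (Schiff et al., 2025).

Blunda, Farghly, Şimşekli and Durmus (2026) showed that both corruptions attain the same minimax rate over sparse distributions. They asked whether the observed gap is due instead to approximation or to optimization of the score. An unconditional approximation gap may seem out of reach, because lower bounds for deep bidirectional transformers run into open problems of circuit complexity (Chen, Peng and Wu, 2024).

We avoid this obstacle by leaving the body of the network unrestricted and studying only its last layer. In the standard parametrizations, the score of changing one token of a noisy sequence $y$ into $a$ has the form
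$$
g_0(y,t)+\exp\big(\langle\phi(a),h(y,t)\rangle+o(y,t)\big). \tag{1}
$$
The hidden vector $h$ has dimension well below the vocabulary size $K$.

This restriction affects the two corruptions differently. Suppose that any $m$ tokens of a block determine the others. A masked model knows which tokens are clean, so it either knows the answer or knows nothing. A uniform model that receives exactly $m$ clean tokens among $2m$ cannot tell which ones they are, and must divide its prediction among $\binom{2m}{m}$ candidates. This exceeds what a layer of dimension $w$ can express already for $m$ of order $\log w$.

We prove the following results.

- We construct an explicit distribution with no masked approximation error at dimension $r$, on which every uniform model of dimension $w\gg r$ loses at least about $\log(K/w)/\log_2(w/r)$ nats per token. For constant $r$, a two-layer transformer of polylogarithmic width is nearly optimal under masking.
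- We show that this order is the worst possible. On every distribution, a masked model of dimension $r$ can be matched by a uniform model of dimension $w$ up to about $\log K/\log(w/r)$ nats per token.
- We give a class of $l$-sparse distributions on which masked diffusion keeps the rate of Blunda et al. at dimension $3$. On this class, narrow uniform models have risk at least about $\log l$ at every sample size.
- We extend the first two results to kernels in which a fraction $p$ of the corruptions is uniform. The gap is then proportional to $p\log(e/p)$.

**Relation to previous work.** Blunda et al. (2026), Cho and Wu (2026) and Yoon and Chakraborty (2026) study statistical rates for discrete diffusion. Chen and Wang (2026) separate the corruptions by the number of score evaluations needed for sampling. Amin, Gruver and Wilson (2025) attribute the advantage of masking to knowledge of the jump schedule. Gourevitch et al. (2026) close the gap empirically with an absorbing-state reformulation of uniform diffusion. Our bounds quantify the cost of not knowing which tokens were corrupted. We know of no earlier unconditional separation of the two losses for networks of arbitrary depth.

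The softmax bottleneck and the mixture-of-softmaxes layer are due to Yang et al. (2018). Chang and McCallum (2022) relate the bottleneck to multimodal predictions. Our proofs use Shamir's (1979) secret sharing, the area identity of coding theory (Méasson et al., 2009), and a sampling argument in the spirit of soft covering (Wyner, 1975).

**Notation.** Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. The vocabulary is $\mathcal V=[K]$, with uniform law $U$. We write $y^{i\to a}$ for $y$ with its $i$-th token set to $a$, and $D(x,g):=x\log(x/g)-x+g\ge0$. Throughout, $K\ge8$ is a power of two.

## 2 Preliminaries

**Discrete diffusion models.** Let $X\sim\mu$ take values in $\mathcal V^d$. For $p\in[0,1]$, set $\pi:=pU+(1-p)\delta_{\mathfrak m}$, where $\mathfrak m$ is the mask. The forward process resamples each token from $\pi$ at unit rate. We denote its state at time $t$ by $Y$ and its law by $\mu_t$. Each token is *kept*, meaning never resampled, with probability $\alpha:=e^{-t}$. Masked diffusion is the case $p=0$ and uniform diffusion is the case $p=1$.

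For a law $\psi$ on $\mathcal V$, write $\psi_t:=\alpha\psi+(1-\alpha)\pi$. When a position $i$ is fixed, $\rho$ denotes the law of $X_i$ given $Y_{-i}$.

**Score-entropy loss.** The population score-entropy loss of a positive score $s$ (Lou et al., 2024) is $\mathcal L_t=\sum_i\mathcal L_{t,i}$, where
$$
\mathcal L_{t,i}(s;\mu)=\mathbb E\sum_{a'}\pi(a')\sum_{a\ne a'}D\Big(\rho_t(a),\ \rho_t(a')\,s(Y^{i\to a},Y^{i\to a'},t)\Big). \tag{2}
$$
The *risk* is $\mathcal R(s;\mu):=\int_0^\infty\mathcal L_t(s;\mu)\,dt$. It satisfies
$$
\mathbb E_{X\sim\mu}\,\mathcal R(s;\delta_X)=H(\mu)+\mathcal R(s;\mu), \tag{3}
$$
as recalled in Appendix A. The left side is the expected negative evidence lower bound. Hence $\exp(\mathcal R/d)$ is the ratio between the perplexity reported for a diffusion model and the best possible perplexity.

**Output dimension.** We allow several softmax components, as in Yang et al. (2018).

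**Definition 1.** A score belongs to $\mathcal S_w$ if, for each $(i,t)$, there are embeddings $\phi_j:\mathcal V\to\mathbb R^{w_j}$ with $\sum_j(w_j+1)\le w$ such that
$$
s(y^{i\to a},y,t)=g_0+\sum_j\exp\big(\langle\phi_j(a),h_j\rangle+o_j\big)\qquad\text{for all }y\text{ and }a\in\mathcal V\setminus\{y_i\}. \tag{4}
$$
Here $g_0\ge0$, $h_j$ and $o_j$ are arbitrary measurable functions of $(y,i,t)$. The *approximation error* is $\mathcal A^p_w(\mu):=\inf_{s\in\mathcal S_w}\mathcal R(s;\mu)$. We write $\mathcal A^{\rm mask}_w$ for $p=0$ and $\mathcal A^{\rm unif}_w$ for $p=1$.

Any network whose logits are affine in a hidden vector of dimension $w-2$ defines a score in $\mathcal S_w$. This holds whether the logits parametrize the log-score, the denoiser or the leave-one-out denoiser, since each choice gives the form (1). The offset $g_0$ also accommodates the context-dependent label smoothing of Blunda et al. For $w>K$, one-hot embeddings give $\mathcal A^p_w(\mu)=0$.

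**Sparse estimation.** A law is $l$-sparse if its support has at most $l$ points. Given $n$ samples, of which $D_n$ are distinct, let $\hat\mu$ be the mixture of the empirical law and the uniform law with weights proportional to $n$ and $D_n$. For $2\le l\le\min\{n,K^d/55\}$, every $l$-sparse $\mu$ satisfies
$$
\mathbb E\,\mathrm{KL}(\mu\mid\hat\mu)\le4.4\,\frac{l\log(eK^d/l)}{n}. \tag{5}
$$
This follows from Mourtada (2026, Proposition 2), as recorded by Blunda et al.

## 3 Approximation rates for uniform diffusion

### 3.1 Lists that a narrow layer cannot represent

A score in $\mathcal S_w$ can favor only a limited number of small sets of tokens. The first lemma turns this into a bound on the loss, for any $p$.

**Lemma 1.** Let $2\le w\le K$, $s\in\mathcal S_w$ and $4\log K/K\le\delta<1$. For each $(i,t)$ there is a family $\mathcal H$ of at most $K^{3w}$ subsets of $\mathcal V$, each of size at most $\delta K$, which does not depend on $\mu$ and has the following property. Let $E$ be an event such that the law $\xi$ of $X_i$ given $E$ and $Y_{-i}$ is always supported on at most $M$ tokens. Then, for $0\le\lambda\le\log K$,
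$$
\mathcal L_{t,i}(s;\mu)\ge\lambda\alpha\,\mathbb P(E)\Big(1-\frac1K-\mathbb E\Big[\max_{B\in\mathcal H}\xi(B)\,\Big|\,E\Big]\Big)-\frac{20e^\lambda M\log K}{\delta K}.
$$

The second lemma shows that no such family captures a list with many independent entries.

**Lemma 2.** Let $\eta\in(0,1)$, $\log K\ge\eta^{-2}$, $N\ge w/\eta^2$ and $|\mathcal H|\le K^{3w}$. Let $W_1,\dots,W_N:\mathcal H\to[0,1]$ be independent random functions with $\sum_j\mathbb EW_j(B)\le K^{-\eta}N$ for every $B$. Then
$$
\mathbb E\max_{B\in\mathcal H}\frac1N\sum_jW_j(B)\le4\eta .
$$

### 3.2 Lower bounds

Identify $\mathcal V$ with $\mathbb F_{q_1}\times[v]\times\mathbb F_{q_2}$, where $q_1,v,q_2$ are powers of two. Let $b=2m+1\le\min\{q_1,q_2\}$, and identify $1,\dots,b$ with distinct points of each field. A sequence is generated in three steps.

1. Draw a uniformly random table $\Theta:\mathbb F_{q_1}\times[v]\to\mathbb F_{q_2}$.
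2. For each of $\lfloor d/b\rfloor$ blocks, independently draw uniform polynomials $f_1$ over $\mathbb F_{q_1}$ and $f_2$ over $\mathbb F_{q_2}$, both of degree less than $m$, and uniform labels $e_1,\dots,e_b\in[v]$. The $j$-th token of the block is
$$
\big(f_1(j),\ e_j,\ f_2(j)+\Theta(f_1(j),e_j)\big). \tag{6}
$$
3. Fill the remaining positions with a fixed token.

Thus each block is a Reed–Solomon codeword, and each symbol has $v$ synonyms. The spelling is redrawn for every sequence, so no embedding can be adapted to it.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds. If $r\ge6$, $Cr\le w\le K^{1-\varepsilon}$ and $d\ge Cw\log(w/r)$, then the parameters above can be chosen so that the resulting law $\mu$ satisfies
$$
\mathcal A^{\rm mask}_r(\mu)=0,\qquad \frac1d\,\mathcal A^{\rm unif}_w(\mu)\ge(1-\varepsilon)\log2\cdot\frac{\log(K/w)}{\log(w/r)} .
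$$
A single softmax suffices for the masked score.

The masked model does not need a large network body either.

**Proposition 1.** Let $r=6$ in Theorem 1, and suppose that $d\ge Cw\log^3K$. The construction can be modified so that the uniform lower bound still holds, and a masked transformer with two attention layers has risk at most $Cd/\log K$. Its width, and its number of parameters outside the token and position embeddings, are polylogarithmic in $dK$.

For example, take $K=d^2$ and $w=\lfloor d^{0.99}\rfloor$. A masked transformer of polylogarithmic width then has asymptotically optimal perplexity. Every uniform model in $\mathcal S_w$ is worse by a factor bounded away from one, whatever its depth.

### 3.3 Upper bounds

Let $Z$ be the sequence obtained from $Y$ by masking all resampled positions. It has the law of the masked process. Knowing $Z$ is worth at most one nat per token.

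**Lemma 3.** For uniform diffusion and every $\mu$,
$$
\sum_i\int_0^1I(X_i;Z_{-i}\mid Y_{-i})\,d\alpha\le d .
$$

A uniform model can therefore make several guesses of $Z$ and average the corresponding masked predictions. The next lemma controls the cost of doing so.

**Lemma 4.** Let $(X,Z)$ be finite random variables with $X\in\mathcal V$, and let $(\psi_z)_z$ be positive laws on $\mathcal V$. If $\eta\in(0,1/2]$ and $k\eta^4>1$, there are $z_1,\dots,z_k$ such that $\psi:=\eta U+\frac{1-\eta}k\sum_j\psi_{z_j}$ satisfies
$$
\mathbb E\log\frac{\psi_Z(X)}{\psi(X)}\le I(X;Z)+4\eta+\Big(\eta+\frac{I(X;Z)+\eta}{\log(k\eta^4)}\Big)\log\frac K\eta .
$$

**Theorem 2.** For every $\varepsilon>0$ there is $C$ such that, whenever $Cr\le w\le K$, every $d$ and every $\mu$ satisfy
$$
\frac1d\,\mathcal A^{\rm unif}_w(\mu)\le\frac1d\,\mathcal A^{\rm mask}_r(\mu)+(1+\varepsilon)\frac{\log K}{\log(w/r)} .
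$$

Together, the two theorems determine the order of the worst-case gap.

**Corollary 1.** Fix $\varepsilon\in(0,1)$. If $K\ge C$, $6\le r\le w\le K^{1-\varepsilon}$ and $d\ge Cw\log(2w/r)$, then
$$
\sup_\mu\ \frac1d\Big(\mathcal A^{\rm unif}_w(\mu)-\mathcal A^{\rm mask}_r(\mu)\Big)\asymp\frac{\log K}{\log(2w/r)},
$$
where $C$ and the implied constants depend only on $\varepsilon$.

At $w=r$, the worst-case perplexity ratio is $K^{\Theta(1)}$. Multiplying the dimension of the uniform model by $k$ reduces the exponent only by a factor of order $\log k$.

### 3.4 Sparse setting and minimax bounds

Let $\mathcal P^\circ_l$ be the set of $l$-sparse laws for which the law of any token, given any set of other tokens, is either uniform or a point mass. It contains the uniform law on every linear code over $\mathbb F_K$ with at most $l$ codewords. Define
$$
\mathfrak M_w(n):=\inf_{\hat s}\ \sup_{\mu\in\mathcal P_l^\circ}\mathbb E\,\mathcal R(\hat s;\mu),
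$$
where $\hat s$ ranges over $\mathcal S_w$-valued estimators based on $n$ samples.

**Theorem 3.** For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds. Let $K\ge C$, $3\le w\le K^{\varepsilon/4}$, $l=K^k$ for an integer $k\ge1$, and $d\ge Ckw$. Then, for all $n\ge l$,
$$
\mathfrak M^{\rm mask}_w(n)\le6\,\frac{l\log(eK^d/l)}n,\qquad\mathfrak M_w^{\rm unif}(n)\ge(1-\varepsilon)\log l .
$$

The hard distribution consists of $k$ runs, each repeating one random token. Its entropy is $\log l$, so by (3) the uniform loss is at least $2-\varepsilon$ times the optimum.

## 4 Approximation rates for other diffusions

For $p\in(0,1]$, define
$$
c_-(p):=\tfrac12\big[(1+p)\log(1+p)-p\log p\big],\qquad c_+(p):=\frac{p\log(1/p)}{1-p},
$$
with $c_+(1):=1$. Note that $c_-(1)=\log2$.

**Theorem 4.** Fix $p\in(0,1]$. Theorem 1 holds for $\mathcal A_w^p$ with $\log2$ replaced by $c_-(p)$. Theorem 2 holds for $\mathcal A_w^p$ with $1+\varepsilon$ replaced by $(1+\varepsilon)c_+(p)$. The constants $C$ now depend also on $p$.

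Since $(1+p)\log(1+p)\ge p$ and $p\log(1/p)\le1-p$, we have
$$
c_-(p)\ge\tfrac12\,p\log(e/p),\qquad c_+(p)\le p\log(e/p).
$$
For $w=K^{o(1)}$ and $w/r\to\infty$, the two bounds therefore agree within an asymptotic factor of two. In particular, any fixed fraction of uniform noise produces the separation.

## 5 Conclusion

Approximation alone can separate masked from uniform diffusion, including on sparse data. The separation is located in the output layer, grows with the vocabulary, and disappears once the hidden dimension exceeds the vocabulary size.

The results have three limits. They are worst-case statements, and do not measure how much of the gap on natural text comes from this mechanism. They concern the score-entropy loss and the associated perplexity, and do not bound from below the KL divergence of the sampler's terminal law. Finally, Theorem 2 uses a mixture of softmaxes and an unrestricted network body, so the gap could be larger for a single softmax or under computational constraints.

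## Appendix A. Background

**Identity (3).** Let $Q(y,x)$ be the forward rate from $x$ to $y$. Then
$$
\mathcal L_t(s;\mu)=\sum_{x\ne y}Q(y,x)\,D\big(\mu_t(x),\mu_t(y)s(x,y,t)\big).
$$
This is a linear function of $\mu$ plus $\sum_{x\ne y}Q(y,x)\mu_t(x)\log\frac{\mu_t(x)}{\mu_t(y)}=\partial_tH(\mu_t)$. Hence $\mathbb E\,\mathcal L_t(s;\delta_X)=\mathcal L_t(s;\mu)-\partial_tI(X;Y)$, and integrating in $t$ gives (3).

**Masked loss.** Let $p=0$, and let $\psi(a)$ be proportional to $s(Y^{i\to a},Y^{i\to\mathfrak m},t)$ and normalized on $\mathcal V$. For $c>0$ we have $\sum_aD(\alpha\rho(a),c\psi(a))=\alpha\,\mathrm{KL}(\rho\mid\psi)+D(\alpha,c)$. Since $|d\alpha|=\alpha\,dt$,
$$
\mathcal R(s;\mu)\ge\sum_i\int_0^1\mathbb E\,\mathrm{KL}(\rho\mid\psi)\,d\alpha,\quad\text{with equality if }s=\tfrac\alpha{1-\alpha}\psi. \tag{7}
$$
If the $\psi$ are the conditionals of a positive law $\hat\mu$, the right side equals $\mathrm{KL}(\mu\mid\hat\mu)$. Indeed, it is the chain rule averaged over the order induced by independent uniform labels on the positions.

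**Loss for $p>0$.** Let $\psi$ be any law on $\mathcal V$ that depends on $(y_{-i},i,t)$, and set $s(y^{i\to a},y,t):=\psi_t(a)/\rho_t(y_i)$. By (2) and convexity,
$$
\mathcal L_{t,i}(s;\mu)\le\mathbb E\,\mathrm{KL}(\rho_t\mid\psi_t)\le\alpha\,\mathbb E\,\mathrm{KL}(\rho\mid\psi). \tag{8}
$$

**Area identity.** Let $I_\alpha(\rho)$ be the mutual information between a token of law $\rho$ and its corruption. Give each position its own level $\alpha_i$. Then $I(X;Y)=I(X;Y_{-i})+\mathbb E\,I_{\alpha_i}(\rho)$, and neither the first term nor $\rho$ depends on $\alpha_i$. Integrating along the diagonal gives
$$
H(\mu)=\sum_i\int_0^1\mathbb E\,(\partial_\alpha I_\alpha)(\rho)\,d\alpha. \tag{9}
$$
For $p=0$, we have $\partial_\alpha I_\alpha(\rho)=H(\rho)$.

## Appendix B. Proofs of Sections 3 and 4

We prove Theorems 1 and 2 for general $p\in(0,1]$, which also proves Theorem 4.

### B.1 Proofs of Section 3.1

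**Proof of Lemma 1.** Set $\Gamma:=4\log K$. Consider a function $g=g_0+\sum_jg_j$ of the form (4), with the embeddings that $s$ uses at $(i,t)$. Round each $g_j(a)$ down to the grid $\{0,K^{-2},2K^{-2},4K^{-2},\dots,1\}$, and call the result $\underline g_j(a)$. For $a'\in\mathcal V\cup\{\mathfrak m\}$, define
$$
B(g,a'):=\Big\{a\in\mathcal V\setminus\{a'\}:\ \sum_j\underline g_j(a)\ge\frac\Gamma{\delta K}\Big\}.
$$
Let $\mathcal H$ consist of all such sets of size at most $\delta K$.

The function $\underline g_j$ is determined by the signs of $K(1+2\log_2K)\le K^2-1$ affine functions of $(h_j,o_j)\in\mathbb R^{w_j+1}$. By the Sauer–Shelah lemma, there are at most $K^{2(w_j+1)}$ possibilities for it. Thus $|\mathcal H|\le(K+1)K^{2w}\le K^{3w}$.

Now fix $Y_{-i}$ and $a'$ in (2). The class (4) is invariant under scaling, so the second argument of $D$ is a function $g$ as above. Let $S$ be the support of $\xi$, taken empty if $E$ is incompatible with $Y_{-i}$. We use the inequality
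$$
D(x,g)\ge\theta x-(e^\theta-1)g\qquad(\theta\in\mathbb R). \tag{10}
$$

Suppose first that $\sum_{a\in\mathcal V\setminus\{a'\}}g(a)>\Gamma$. Then (10) with $\theta=-\log2$ shows that the inner sum in (2) is at least $\Gamma/2-\log2\ge\lambda$.

Otherwise, $B:=B(g,a')$ has size at most $\delta K$, and $g_0\le2\Gamma/K$. For $a\in\mathcal V\setminus(B\cup\{a'\})$, every $g_j(a)$ is less than $1$, because $\Gamma\le\delta K$. Hence $g_j(a)\le2\underline g_j(a)+K^{-2}$. There are at most $K$ components, so $g(a)\le5\Gamma/(\delta K)$. Apply (10) with $\theta=\lambda$ on $S\setminus(B\cup\{a'\})$, and $D\ge0$ elsewhere. Since $\rho_t\ge\alpha\rho$, the inner sum is at least
$$
\lambda\alpha\,\rho\big(S\setminus(B\cup\{a'\})\big)-\frac{5\Gamma e^\lambda M}{\delta K}.
$$
This bound also holds in the first case, with any $B\in\mathcal H$.

To conclude, use $\rho\ge\mathbb P(E\mid Y_{-i})\,\xi$ and $\sum_{a'}\pi(a')\xi(a')\le1/K$, and average over $a'$ and $Y_{-i}$. ∎

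**Proof of Lemma 2.** Let $\theta:=\eta\log K$. For $W\in[0,1]$ we have $\mathbb Ee^{\theta W}\le\exp(e^\theta\mathbb EW)$. Hence $\mathbb E\exp(\theta\sum_jW_j(B))\le e^N$ for every $B$. By Jensen's inequality,
$$
\mathbb E\max_B\frac1N\sum_jW_j(B)\le\frac{N+3w\log K}{N\eta\log K}\le4\eta. \qquad∎
$$

**Integration over time.** Both lower bounds use Lemma 1 in the same way. Take a block of length $b\le K$, and set
$$
\delta:=K^{-\eta},\qquad\lambda:=\log\frac{\delta K}{20Mb\log^2K}.
$$
Suppose that $\lambda\ge0$. Suppose also that, at every position of the block and every time,
$$
\mathbb P(E)=\omega\binom{b-1}m\alpha^m(1-\alpha)^{b-1-m},\qquad\mathbb E\Big[\max_B\xi(B)\,\Big|\,E\Big]\le\kappa\le\frac12 .
$$
The binomial probability is at most $1$ and integrates to $1/b$ over $\alpha\in[0,1]$. Integrate Lemma 1 over $t\in[0,\log K]$ and sum over the block. The block then contributes to the risk at least
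$$
\lambda\omega\Big(1-\kappa-\frac1K\Big)\Big(1-\frac bK\Big)-1. \tag{11}
$$

### B.2 Proof of Theorem 1

**Parameters.** Choose $\eta$ small in terms of $\varepsilon$, and then $C$ large in terms of $(\varepsilon,\eta,p)$. The hypotheses force both $w/r$ and $K$ to be large. Define:

- $v$, the largest power of two with $3v+3\le r$, so that $r/12\le v\le r$;
- $q_1$, the smallest power of two with $q_1v\ge w/\eta^2$;
- $q_2:=K/(q_1v)\ge\eta^2K^\varepsilon/2$;
- $m:=\lceil(1+2\eta)\log q_1/(2c_-(p))\rceil$ and $b:=2m+1$.

For large $C$,
$$
b\le\min\{\eta q_1,q_2\},\qquad b\le(1+3\eta)\frac{\log(w/r)}{c_-(p)}. \tag{12}
$$

**The masked score.** Write tokens as $(u,e,c)$, and fix a set of visible tokens. Given all the first and second components, the visible third components are linear forms in $\Theta$ and the polynomials $f_2$. These forms depend only on the visible pairs $(u,e)$. Two consequences follow. The visible third components give no further information on the hidden pairs. Moreover, given the pair at a hidden position, its third component is either determined or uniform.

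If fewer than $m$ tokens of a block are visible, a hidden token of that block is uniform on $\mathcal V$. Otherwise its first component is a known value $u_0$ and its label $e$ is uniform. For each $e$, its third component is then either a known value $c_e$ or uniform.

Identify $u$ and $c$ with integers, and take the $3v+2$ features $u$, $u^2$ and $\mathbf 1\{e=e'\}(1,c,c^2)$ for $e'\in[v]$. The uniform law corresponds to zero logits. In the other case, use the logit
$$
-\beta(u-u_0)^2-\begin{cases}\beta(c-c_e)^2&\text{if the third component is known for }e,\\ \log q_2&\text{otherwise.}\end{cases}
$$
As $\beta\to\infty$, the softmax converges to the true conditional. Point masses at the remaining positions are limits of the same family. There are finitely many contexts, so (7) gives $\mathcal A_r^{\rm mask}(\mu)=0$.

**Conditioning on the table.** Fix $s\in\mathcal S_w$, and let $\mu_\Theta$ be the law of $X$ given $\Theta$. By (3),
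$$
\mathcal R(s;\mu)=\mathbb E\,\mathcal R(s;\mu_\Theta)-I(X;\Theta)\ge\mathbb E\,\mathcal R(s;\mu_\Theta)-2\eta^{-2}w\log K. \tag{13}
$$
We apply Lemma 1 to each $\mu_\Theta$ and average over $\Theta$. The family $\mathcal H$ does not depend on $\Theta$.

**The list.** Fix a position $i$ in a block. Among the other $2m$ positions of that block, let $A$ be the set of kept positions, and let $V\supseteq A$ be the set of positions where $Y$ is not a mask. Given $|A|=m$, the size $|V|-m$ is binomial with parameters $(m,p)$, whatever $t$ is. By Stirling's formula, $m^{-1}\log\binom{|V|}m\to2c_-(p)$ in probability as $m\to\infty$.

Let $E$ be the event that $|A|=m$ and
$$
q_1^{1+\eta}\le\binom{|V|}m\le q_1^{1+3\eta}.
$$
Its probability has the form required for (11), with $\omega\ge1-\eta$.

Given $\Theta$, any $m$ tokens of a block are independent and uniform. So, given $(\Theta,A,V)$ with $|A|=m$, the vector $Y_V$ is uniform. It follows that, given $E$, $\Theta$ and $Y_{-i}$, the set $A$ is uniform among the $m$-subsets of $V$. It also follows that, given $E$, the pair $(V,Y_V)$ is independent of $\Theta$.

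Write $Y_j=(u_j,e_j,c_j)$ for $j\in V$. For an $m$-subset $A$ of $V$, let $F_A$ be the value at $i$ of the polynomial interpolating $(u_j)_{j\in A}$. Define $G_A$ in the same way from $(c_j-\Theta(u_j,e_j))_{j\in A}$. Then $\xi$ is the law of
$$
\big(F_A,\ e,\ G_A+\Theta(F_A,e)\big) \tag{14}
$$
for independent uniform $A$ and $e$. Its support has size at most $M:=vq_1^{1+3\eta}\le2\eta^{-2}wK^{3\eta}$.

**No set captures the list.** Fix $V$, and let $\nu$ be the law of $F_A$ for uniform $A$. Since $i\notin A$, all Lagrange coefficients in $F_A$ are nonzero. Distinct sets $A$ thus give linear forms with distinct supports, and the $F_A$ are pairwise independent and uniform as functions of $Y_V$. Bounding the variance of each $\nu(u)$ gives
$$
\mathbb E\,\|\nu-\mathrm{Unif}(\mathbb F_{q_1})\|_1\le\Big(q_1\Big/\binom{|V|}m\Big)^{1/2}\le q_1^{-\eta/2}\le\eta .
$$

Let $O:=\{u_j:j\in V\}$. Condition on $Y_V$ and on the restriction of $\Theta$ to $O\times[v]$, which fixes all $F_A$ and $G_A$. For $u\notin O$ with $\nu(u)>0$, let $W_{u,e}(B)$ be the fraction of the sets $A$ with $F_A=u$ for which the token (14) lies in $B$. For other $u$, set $W_{u,e}:=0$.

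These $q_1v\ge w/\eta^2$ random functions are independent, because $W_{u,e}$ depends only on $\Theta(u,e)$. That entry is uniform, so
$$
\sum_{u,e}\mathbb EW_{u,e}(B)\le\frac{|B|}{q_2}\le K^{-\eta}q_1v .
$$
Furthermore,
$$
\xi(B)\le\|\nu-\mathrm{Unif}(\mathbb F_{q_1})\|_1+\frac{|O|}{q_1}+\frac1{q_1v}\sum_{u,e}W_{u,e}(B).
$$
Lemma 2 and (12) give $\mathbb E[\max_B\xi(B)\mid E]\le6\eta$, where the expectation includes $\Theta$.

**Conclusion.** Since $b=O(\log K)$ and $w\le K^{1-\varepsilon}$,
$$
\lambda\ge\log(K/w)-5\eta\log K\ge(1-5\eta/\varepsilon)\log(K/w).
$$
By (11), each block contributes at least $(1-O(\eta/\varepsilon))\log(K/w)$ to $\mathbb E\,\mathcal R(s;\mu_\Theta)$. There are at least $(1-\eta)d/b$ blocks. As $d\ge Cw\log(w/r)$, the last term of (13) is at most $\eta(d/b)\log(K/w)$. Using (12),
$$
\mathcal R(s;\mu)\ge\big(1-O(\eta/\varepsilon)\big)\,c_-(p)\,d\,\frac{\log(K/w)}{\log(w/r)} .
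$$
Taking $\eta$ to be a small multiple of $\varepsilon^2$ completes the proof. ∎

### B.3 Proof of Proposition 1

Here $v=1$, and we drop the label $e$. Begin the sequence with a header that contains $R:=\lceil\log^3K\rceil$ copies of $(u,\Theta(u))$ for each $u$, at fixed positions. The header is deterministic given $\Theta$, and at least $(1-\eta)d/b$ blocks remain. The proof of the lower bound is therefore unchanged.

Consider the following masked classifier.

- At a header position, it copies a visible duplicate if there is one. Otherwise it predicts the known $u$ and a uniform last component.
- At a block position, it takes the first $m$ visible tokens of the block and interpolates $f_1$. It reads from the header the at most $m+1$ entries of $\Theta$ that it needs, and computes the token. If a token or an entry is missing, it predicts $U$.
- At a remaining position, it predicts the fixed token.

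The header contributes $q_1R\log q_2\int_0^1(1-\alpha)^{R-1}d\alpha=H(\Theta)$ to the left side of (3). A block position contributes at most $\big(\frac mb+\frac{m+1}{R+1}\big)\log K$. On the other hand, $H(\mu)$ equals $H(\Theta)$ plus $m\log K$ per block. The risk is thus at most $db\log K/R=O(d/\log K)$.

The classifier performs two rounds of at most $b$ key–value lookups, in which all matching positions hold the same value. One attention head implements a lookup as follows. Encode keys as $\pm1$ vectors, so that a match beats every other key by at least $2$, and add a sink key whose logit lies in between. Scale the logits by $O(\log d)$ and round the output bits. The interpolations have Boolean circuits of polylogarithmic size, which ReLU feed-forward networks simulate. The output layer is that of B.2, with $\beta$ large. ∎

### B.4 Proofs of Section 3.3

**Proof of Lemma 3.** We prove the bound $c_+(p)\,d$. The sequence $Y$ is obtained from $Z$ by drawing the masked positions from $\pi$. Hence $I(X_i;Z_{-i}\mid Y_{-i})=H(X_i\mid Y_{-i})-H(X_i\mid Z_{-i})$. Applying (9) to both kernels, the quantity to bound equals
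$$
\sum_i\int_0^1\mathbb E\big[H(\rho)-(\partial_\alpha I_\alpha)(\rho)\big]\,d\alpha. \tag{15}
$$

Let $J_\alpha(\rho):=-\sum_{a\in\mathcal V}\rho_t(a)\log\rho_t(a)$, so that $I_\alpha(\rho)=J_\alpha(\rho)-J_\alpha(\delta_1)$. By Jensen's inequality and $\rho_t(a)\ge(1-\alpha)p/K$,
$$
\begin{aligned}
H(\rho)-(\partial_\alpha J_\alpha)(\rho)&=\sum_{a\in\mathcal V}\rho(a)\log\frac{\rho_t(a)}{\rho(a)}-\frac pK\sum_{a\in\mathcal V}\log\rho_t(a)+1-p\\
&\le\log\big(\alpha+p(1-\alpha)\big)-p\log\frac{(1-\alpha)p}K+1-p .
\end{aligned}
$$
The last line integrates to $c_+(p)+p\log(K/p)$. Also $J_1(\delta_1)-J_0(\delta_1)=-p\log(K/p)$. Each position therefore contributes at most $c_+(p)$ to (15). ∎

**Proof of Lemma 4.** Let $P$ be the law of $Z$, and $P_x$ its law given $X=x$. Draw $z_1,\dots,z_k$ independently from $P$.

Fix $x$, and put $V:=\psi_Z(x)$ and $\theta:=1/(k\eta^3)<1$. Choose $\tau>0$ with $P(V>\tau)\le\theta\le P(V\ge\tau)$. The variable $\min\{V,\tau\}$ has mean $\bar v\ge\theta\tau$ under $P$, and variance at most $\tau\bar v\le\bar v^2/\theta$. By Chebyshev's inequality, its average over $z_1,\dots,z_k$ is at least $(1-\eta)\bar v$, except with probability at most $1/(k\theta\eta^2)=\eta$.

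Let $W:=\max\{\min\{V,\tau\},\eta/K\}\le1$. Outside the exceptional event, $\psi(x)\ge(1-\eta)^2\,\mathbb E_PW$. In all cases, $\psi(x)\ge\eta/K$. Averaging over the $z_j$ gives
$$
\mathbb E[-\log\psi(x)]\le4\eta+\eta\log\frac K\eta-\log\mathbb E_PW .
$$

We now apply the Donsker–Varadhan inequality twice:
$$
-\log\mathbb E_PW\le\mathrm{KL}(P_x\mid P)+\mathbb E_{P_x}[-\log V]+P_x(V>\tau)\log\frac K\eta,
$$
$$
\log(k\eta^4)\,P_x(V>\tau)\le\mathrm{KL}(P_x\mid P)+\log(1+k\eta^4\theta)\le\mathrm{KL}(P_x\mid P)+\eta .
$$
Averaging over $x$ turns $\mathrm{KL}(P_x\mid P)$ into $I(X;Z)$. The claimed bound thus holds on average over the $z_j$, and hence for some choice of them. ∎

**Proof of Theorem 2.** Take a masked score in $\mathcal S_r$, and let $\psi_z$ be its normalized prediction at position $i$ and time $t$ when $Z_{-i}=z$. Set $k:=\lfloor w/r\rfloor$ and $\eta:=(\log k)^{-2}$.

For each value of $Y_{-i}$, apply Lemma 4 to the conditional law of $(X_i,Z_{-i})$. Choosing the first minimizing tuple makes the resulting $\psi$ measurable in $t$. The score built from $\psi$ in (8) uses $k$ copies of the masked embeddings, so it lies in $\mathcal S_w$.

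Write $\Delta:=I(X_i;Z_{-i}\mid Y_{-i})$, and let $\rho'$ be the law of $X_i$ given $Z_{-i}$. Since $\mathbb EH(\rho)=\mathbb EH(\rho')+\Delta$, Lemma 4 gives
$$
\mathbb E\,\mathrm{KL}(\rho\mid\psi)\le\mathbb E\,\mathrm{KL}(\rho'\mid\psi_{Z_{-i}})+4\eta+\Big(\eta+\frac{\Delta+\eta}{\log(k\eta^4)}\Big)\log\frac K\eta .
$$
Sum over $i$ and integrate over $\alpha$. By (7), (8) and Lemma 3, the new risk exceeds the masked risk by at most
$$
\big(c_+(p)+o(1)\big)\,d\,\frac{\log K}{\log k}\qquad(k\to\infty),
$$
uniformly in $K\ge k$. Taking the infimum over masked scores completes the proof. ∎

**Proof of Corollary 1.** When $w/r$ exceeds a large constant $C_0$, combine Theorems 1 and 2 with $\log(K/w)\ge\varepsilon\log K$. Otherwise, (8) with $\psi=U$ gives $\mathcal A_w^{\rm unif}\le d\log K$. For the lower bound in this case, note that $\mathcal A^{\rm unif}_w$ is nonincreasing in $w$. Then apply Theorem 1 with $\varepsilon/2$ at dimension $\lceil C_0r\rceil$, which is at most $K^{1-\varepsilon/2}$ for large $K$. ∎

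### B.5 Proof of Theorem 3

**Masked diffusion.** Start from the conditionals of the estimator $\hat\mu$ in (5). Each is a mixture of an empirical conditional and $U$; this is the label smoothing of Blunda et al. By (7), the risk of this classifier is $\mathrm{KL}(\mu\mid\hat\mu)$.

Whenever the sample shows two different continuations of a context, replace the prediction by $U$. For $\mu\in\mathcal P_l^\circ$ the true conditional is then $U$, so the risk does not increase. Every prediction is now a mixture of a point mass and $U$, with positive weight on $U$. With the features $(a,a^2)$, scores in $\mathcal S_3$ approximate these predictions at an extra risk of at most $1/n$. The bound follows from (5).

**Uniform diffusion.** Let $b:=\lceil w/\eta^2\rceil+1$. Let $\mu$ consist of $k$ independent blocks, each repeating one uniform token $b$ times, followed by a fixed token at the remaining positions. Then $\mu\in\mathcal P_l^\circ$.

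For a position $i$ in a block, let $E$ be the event that exactly one of the other $b-1$ positions is kept. Given $E$, the tokens $Y_j$ at these positions are independent and uniform, and $\xi=\frac1{b-1}\sum_j\delta_{Y_j}$. Lemma 2 applies with $W_j(B)=\mathbf 1\{Y_j\in B\}$.

Hence (11) holds with $m=1$, $\omega=1$, $M=b$ and $\kappa=4\eta$. For large $K$ we have $\lambda\ge(1-\varepsilon/2-2\eta)\log K$. For small $\eta$, each block therefore contributes at least $(1-\varepsilon)\log K$ to the risk of every $s\in\mathcal S_w$. Summing over the $k$ blocks gives $(1-\varepsilon)\log l$. ∎
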